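# Quantifying and Recovering the Dependence in a Broken Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

A *broken sample* consists of $n$ covariates and $m\le n$ responses whose pairing has been lost. The basic question about such data is whether any dependence between covariates and responses can still be detected. This was recently answered for a fixed joint distribution and $m$ proportional to $n$. For general distributions that vary with $n$, as in high-dimensional learning, the known necessary and sufficient conditions do not match. We give matching conditions, with no moment assumptions and no restriction on $m/n$. The governing quantity is a $\chi^2$-information truncated at the sample size. It determines the optimal error exponent up to a constant factor, unless $m\approx n$ and the distribution has a bottleneck, in which case comparing two counts already detects the dependence. Our test ignores that the pairing is one-to-one and treats the responses as independent draws from a mixture. We prove that the same mixture likelihood also learns an unknown model from an arbitrary finite class. As applications, we find the sharp detection boundary for Gaussian databases of unequal sizes, and the noise threshold, up to logarithmic factors, for sparse and multi-response shuffled regression over finite parameter sets.

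## 1 Introduction

Learning without correspondence, where inputs and outputs are observed but their pairing is not, arises throughout machine learning and statistics. In census data it is the problem of record linkage [7]. In privacy it is the problem of matching an anonymized database to a public one [6, 10]. In supervised learning it appears as regression with shuffled labels [4, 13, 18]. The model underlying these applications is the *broken sample* of DeGroot, Feder and Goel [7].

There are two natural tasks. *Detection* asks whether the two halves of the sample are dependent at all. *Estimation* asks which of several joint distributions produced them. Both can be possible when the pairing itself is far from recoverable.

For a fixed joint distribution, Bai and Hsing [1] showed that detection with vanishing error is impossible if the $\chi^2$-information is finite and the maximal correlation is below one. Jiao, Wu and Xu [14] proved the conjectured converse, and settled the Gaussian and Bernoulli models for samples of comparable size. For general distributions that change with the sample size, their tests need moment conditions on eigenfunctions that are absent from their lower bounds. They also leave open whether a $\chi^2$-information bounded away from zero suffices to beat random guessing, and they note that an unknown joint distribution is much harder to handle.

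This leaves two questions. (1) For which distributions and sample sizes is dependence detectable? (2) When can an unknown dependence be learned?

We answer the first question with a necessary and sufficient condition, and the second with a guarantee for arbitrary finite classes. Our starting point is an idea that Chitra, Ding, Lee and Raphael [5] developed for anomaly estimation. They found that maximizing a likelihood over exponentially many latent configurations can overfit. Their remedy is to discard the constraints on the latent labels and fit an i.i.d. mixture, which they prove is accurate even though the data are not i.i.d. In a broken sample, the latent label of a response is the index of its covariate, and the constraint is that the labels are distinct. We show that dropping this constraint costs only a constant factor in the error exponent, outside one explicitly described situation. Proofs are deferred to the appendices.

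## 2 Background: Broken Samples and Likelihood Ratio Tests

### 2.1 Problem Formulation

Let $P$ be a distribution on $\mathcal X\times\mathcal Y$ with marginals $P_X,P_Y$, and let $P_\times=P_X\otimes P_Y$. We assume that the density $L=dP/dP_\times$ exists, and write $E_\times$ for expectation under $P_\times$. Let $1\le m\le n$ and $\alpha=m/n$. The letters $c,C$ denote positive absolute constants that may change between statements.

**Broken Sample Distribution (BSD).** Draw $(X_i,Y_i')_{i\le n}$ i.i.d. from $P$, and independently a uniformly random injection $\pi:[m]\to[n]$. Put $Y_j=Y'_{\pi(j)}$. The law of $(\mathbf X,\mathbf Y)=(X_1,\dots,X_n,Y_1,\dots,Y_m)$ is denoted $\mathrm{BSD}_{n,m}(P)$.

**BSD Detection Problem.** Given $(\mathbf X,\mathbf Y)$ and $P$, decide between $\mathbb P_0=\mathrm{BSD}_{n,m}(P_\times)$ and $\mathbb P_1=\mathrm{BSD}_{n,m}(P)$.

**BSD Estimation Problem.** Given $(\mathbf X,\mathbf Y)\sim\mathrm{BSD}_{n,m}(P)$ and a class of conditional densities containing that of $P$, estimate the conditional density of $P$.

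Two examples recur below.

- *Gaussian databases.* $X,Y\in\mathbb R^d$, and the coordinate pairs are i.i.d. standard bivariate normal with correlation $\rho$ [6, 10].
- *Shuffled regression.* $Y=f(X)+\sigma Z$, where $Z\sim N(0,I_r)$ is independent of $X$ and $f$ is unknown [13, 18, 23].

### 2.2 Likelihood Ratio Tests

Define the affinity and the *error exponent* by
$$\mathsf A_{n,m}(P)=\int\sqrt{d\mathbb P_0\,d\mathbb P_1},\qquad \mathcal E=-\log \mathsf A_{n,m}(P).$$
Let $\mathrm{err}$ be the smallest possible sum of the two error probabilities. Standard inequalities give
$$\tfrac12e^{-2\mathcal E}\le \mathrm{err}\le e^{-\mathcal E},\qquad 1-\mathrm{err}\le\sqrt{2\mathcal E}.\tag{1}$$
In asymptotic statements, $P$, its underlying spaces and $m$ may all depend on $n$. *Strong detection* is possible if $\mathrm{err}\to0$. *Weak detection* is possible if $\limsup\mathrm{err}<1$.

The likelihood ratio $\mathbf L=d\mathbb P_1/d\mathbb P_0$ is the average of $\prod_jL(X_{\pi(j)},Y_j)$ over all injections $\pi$. This is a permanent, and it is hard to analyze. The generalized likelihood ratio (GLR) statistic, studied in [19], replaces the average by a maximum. With exponentially many pairings to choose from, the maximum can fit independent data perfectly.

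**Proposition 1.** *Let $m=n$, let $X$ be uniform on $\mathbb R/\mathbb Z$, and let $Y-X$ be independent of $X$ and uniform on $[-\frac1{2K},\frac1{2K}]$. If $K\to\infty$ and $K=o(\sqrt n)$, then strong detection is possible, but the GLR statistic equals $K^n$ with probability tending to one under both hypotheses.*

The best previous general results use the $\chi^2$-information $\chi^2(P)=E_\times(L-1)^2$. When it is finite, the kernel $L$ has singular values $1=\lambda_0\ge\lambda_1\ge\cdots$, where $\lambda_1$ is the maximal correlation and $\chi^2(P)=\sum_{k\ge1}\lambda_k^2$. Strong detection is impossible if $\alpha\chi^2(P)$ is bounded and $\alpha\lambda_1^2$ is bounded away from one [14]. The spectral tests of [14] give a converse for $m=\Theta(n)$ under additional moment conditions.

Some additional condition is needed. If $X=Y$ is Bernoulli with mean $n^{-2}$, then $\chi^2(P)=\lambda_1=1$, yet with high probability every observation is zero under either hypothesis.

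## 3 Relating Detectability to the Truncated $\chi^2$-Information

We replace both the $\chi^2$-information and the maximal correlation by quantities that depend on the sample size. The first is the *truncated $\chi^2$-information* $\chi_n^2$, with its rescaling $D$:
$$\chi_n^2=E_\times\frac{(L-1)^2}{1+L/n},\qquad D=\frac mn\,\chi_n^2 .$$
A similar truncation governs the detection of sparse i.i.d. mixtures [3]. The second is the *bottleneck ratio*
$$\phi=\inf_{A,B}\frac{P\big(1_A(X)\ne1_B(Y)\big)+1/n}{P_X(A)+P_Y(B)},$$
where the infimum is over measurable $A\subseteq\mathcal X$ and $B\subseteq\mathcal Y$ with $0<P_X(A)+P_Y(B)\le1$. The ratio is small when an event about $X$ nearly coincides with an event about $Y$, and this event occurs many times in the sample. We always have $1/n\le\phi\le2$, where the upper bound comes from $A=\mathcal X$, $B=\varnothing$.

**Theorem 1.** *Let $\kappa=\min\{(1-\alpha)^{-1},\,(2/\phi)^4,\,\log(em)\}$. For every $P$ and all $m\le n$:*

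*(a) $\mathcal E\ge cD$.*

*(b) If $D\le1/192$, then $\mathcal E\le180D$.*

*(c) If $\kappa D\le cm$, then $\mathcal E\le C\kappa D$.*

Thus $\mathcal E\asymp D$, within the range of (c), whenever a constant fraction of the covariates are unmatched or $\phi$ is bounded below. Some restriction on the range is needed, because $D\le2m$ while $\mathcal E$ can be arbitrarily large. The logarithm is also needed: if $m=n$ and $X=Y$ is a fair bit, then $D\asymp1$ and $\mathcal E\sim\frac14\log n$.

Part (a) comes from the mixture test of Section 4. The main step for (b) and (c) is a pruning lemma (Lemma 5). It views $P$ as a weighted bipartite graph and deletes a small amount of mass, so that what remains has a controlled *untruncated* $\chi^2$-information and, when needed, a spectral gap. The second moment method then applies on the event that the sample avoids the deleted mass.

Theorem 1 leads to the following characterization.

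**Theorem 2.** *Consider any sequence of BSD Detection Problems.*

*(a) Weak detection is possible if and only if $\liminf D>0$.*

*(b) If $m\to\infty$, strong detection is possible if and only if*
$$D+\frac1{1-\alpha+\phi}\to\infty .$$

Theorem 2 relates to earlier work as follows.

- *Fixed $P$.* As $n$ grows, $\chi^2_n$ increases to $\chi^2(P)$ and $\phi$ decreases to the conductance of $P$. The conductance vanishes exactly when the maximal correlation is one [16]. For $m/n$ tending to a positive limit, we recover the theorem of [1, 14].
- *The weak detection question of [14].* For $m=\Theta(n)$, the condition $\chi^2(P)=\Omega(1)$ does not suffice, by the Bernoulli example above. It can fail only when asymptotically all of $\chi^2(P)$ comes from values $L\gg n$.
- *Unbalanced samples.* If $m\to\infty$ and $m=o(n)$, then $D\to\infty$ is the exact condition for strong detection.

### 3.1 Gaussian Databases of Unequal Sizes

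The truncation matters even in the Gaussian model. In de-anonymization one database is often much smaller than the other, and we obtain the sharp threshold in this regime.

**Corollary 1.** *For Gaussian databases, suppose that $\rho\to0$, $d\rho^2/\log n\to\tau\in(0,\infty)$, and $m=n^{1-\beta+o(1)}$ with $0<\beta<1$. Let*
$$\tau^*(\beta)=\begin{cases}\beta,&\beta\le2/3,\\[2pt] 2\big(\sqrt{2-\beta}-\sqrt{1-\beta}\big)^2,&\beta>2/3.\end{cases}$$
*If $\tau>\tau^*(\beta)$, strong detection is possible. If $\tau<\tau^*(\beta)$, then $\mathrm{err}\to1$.*

The untruncated second moment proves impossibility only for $\tau<\beta$, so it is not tight when $\beta>2/3$. The two-piece shape of $\tau^*$ resembles the detection boundary for sparse normal means [9].

## 4 Detection and Estimation using Mixture Models

Let $P$ have conditional density $p(y\mid x)$ with respect to a $\sigma$-finite measure $\nu$. If the labels $\pi(1),\dots,\pi(m)$ were drawn with replacement, then given $\mathbf X$ the responses would be i.i.d. from a mixture with $n$ components. We use the likelihood of this incorrect model.

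**Mixture Likelihood.** Define
$$\hat p(y)=\frac1n\sum_{i=1}^np(y\mid X_i),\qquad \Lambda_P=\prod_{j=1}^m\hat p(Y_j).$$

Computing $\Lambda_P$ takes $mn$ evaluations of $p$. Mixture surrogates have been used before for batches of unpaired points [2] and for permuted monotone regression [21]. The distance between a permutation mixture and its i.i.d. counterpart is studied in [12]. Our contribution is an exponential bound for a single broken sample, valid even when the competing models have identical marginals.

Let $Q$ have the same $X$-marginal as $P$, and conditional density $q$. Put
$$u_x=p(\cdot\mid x)-q(\cdot\mid x),\qquad v_x=p(\cdot\mid x)+q(\cdot\mid x),$$
and let $\bar u=Eu_X$ and $\bar v=Ev_X$. Define
$$\Delta_1=E\int\frac{u_X^2}{\bar v+v_X/n}\,d\nu,\qquad \Delta_2=n\int\frac{\bar u^2}{\bar v}\,d\nu,\qquad \Delta(P,Q)=\alpha(\Delta_1+\Delta_2).$$
The term $\Delta_2$ compares the marginals of $Y$. The term $\Delta_1$ compares how the two models pass the sampling fluctuations of $\mathbf X$ on to $\mathbf Y$.

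**Theorem 3.** *If $(\mathbf X,\mathbf Y)\sim\mathrm{BSD}_{n,m}(P)$, then*
$$E\sqrt{\Lambda_Q/\Lambda_P}\le e^{-c\Delta(P,Q)} .$$

The proof has two steps. First, sampling the labels without replacement can only decrease the left side, so the incorrect model does no harm. Second, the random mixtures $\hat p$ and $\hat q$ are far apart with exponentially high probability. We show this by tracking a regularized distance between them as the covariates are added one at a time.

### 4.1 A Mixture-based Test and Estimator

The *mixture test* declares dependence when
$$\prod_{j=1}^m\Big(\frac1n\sum_{i=1}^nL(X_i,Y_j)\Big)\ge1 .$$
For a finite class $\mathcal Q$ of distributions with a common $X$-marginal, the *mixture estimator* $\hat P$ is any maximizer of $\Lambda_Q$ over $Q\in\mathcal Q$. It uses only the conditional densities, so $P_X$ need not be known.

**Corollary 2.** *(a) The two error probabilities of the mixture test sum to at most $2e^{-cD}$.*

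*(b) If $P\in\mathcal Q$, then $\Delta(P,\hat P)\le C\log(|\mathcal Q|/\delta)$ with probability at least $1-\delta$.*

### 4.2 Shuffled Regression

The next result needs neither linearity nor a Gaussian design.

**Corollary 3.** *Let $\mathcal F$ be a finite class of functions $\mathcal X\to\mathbb R^r$ such that $g(X)$ has a density bounded by $M$ for every $g\in\mathcal F$. Let $Y=f(X)+\sigma Z$ with $f\in\mathcal F$ and $\sigma$ known. With probability at least $1-\delta$, the mixture estimator satisfies*
$$E_X\Big[1-e^{-\|\hat f(X)-f(X)\|^2/4\sigma^2}\Big]\le\frac C\alpha\Big(\frac{2^{r/2}}n+M(4\pi\sigma^2)^{r/2}\Big)\log\frac{|\mathcal F|}\delta ,$$
*where $X$ is a fresh covariate.*

For $m=n$ and fixed $r$, this is the usual finite-class rate for about $\min\{n,1/(M\sigma^r)\}$ correctly paired examples. For linear models, the power of $\sigma$ cannot be improved.

**Corollary 4.** *Let $m=n\ge2$ and $\sigma\le1$. Let $Y=W^\top X+\sigma Z$, where $W$ lies in a finite set $\mathcal W$ of $d\times r$ matrices with orthonormal columns. There is a constant $C_r$, depending only on $r$, with the following properties.*

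*(a) Suppose that $X$ is isotropic and log-concave, and that distinct members of $\mathcal W$ are at least $\sigma$ apart in operator norm. If $\min\{n,\sigma^{-r}\}\ge C_r\log(|\mathcal W|/\delta)$, the mixture estimator returns $W$ with probability at least $1-\delta$.*

*(b) Suppose that $X\sim N(0,I_d)$. If $\log|\mathcal W|\ge C_r\sigma^{-r}(\log n)^{1+r/2}$, every estimator fails with probability at least $1/2$ for some $W\in\mathcal W$.*

For example, let $r=1$ and let $\mathcal W$ consist of the vectors with exactly $k$ nonzero entries, each equal to $\pm1/\sqrt k$. Once $n\ge Ck\log(ed/k)$, the signal-to-noise ratio $\sigma^{-2}$ needed for exact recovery is $k^2\log^2(ed/k)$, up to a factor $O(\log^3n)$. Guarantees that also recover the permutation require a ratio polynomial in $n$ [18, 23].

## 5 Conclusion

We characterized when dependence can be detected in a broken sample. Two tests suffice for every distribution: the i.i.d. mixture likelihood ratio, and a comparison of two counts. The mixture likelihood also learns unknown models without recovering the pairing.

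Several questions remain. When $m\approx n$ and $\phi$ is small, we determine whether the error vanishes, but we determine its exponent only up to the factor $\kappa$. Our lower bound for estimation covers Gaussian linear models and has a logarithmic gap. Finally, the mixture estimator searches the whole class, and we do not claim that it is computationally efficient.

## References

[1] Z. Bai and T. Hsing. The broken sample problem. *Probab. Theory Related Fields*, 2005.

[2] F. Beier, H. Bi, C. Sarrazin, B. Schmitzer and G. Steidl. Transfer operators from batches of unpaired points via entropic transport kernels. Preprint, 2024.

[3] T. T. Cai and Y. Wu. Optimal detection of sparse mixtures against a given null distribution. *IEEE Trans. Inf. Theory*, 2014.

[4] A. Chen, C. Gentile, H. Kaplan and T. Koren. Supervised learning with hidden correspondences. arXiv:2612.02241.

[5] U. Chitra, K. Ding, J. C. H. Lee and B. J. Raphael. Quantifying and reducing bias in maximum likelihood estimation of structured anomalies. arXiv:2007.07878.

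[6] O. E. Dai, D. Cullina and N. Kiyavash. Database alignment with Gaussian features. *AISTATS*, 2019.

[7] M. H. DeGroot, P. I. Feder and P. K. Goel. Matchmaking. *Ann. Math. Statist.*, 1971.

[8] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 1998.

[9] D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, 2004.

[10] D. Elimelech and W. Huleihel. Phase transitions in the detection of correlated databases. *ICML*, 2023.

[11] S. Gong, Y. Wu and J. Xu. The broken-sample problem revisited II: Detecting hidden linear dependencies. arXiv:2611.29186.

[12] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. Preprint, 2024.

[13] D. Hsu, K. Shi and X. Sun. Linear regression without correspondence. *NeurIPS*, 2017.

[14] S. Jiao, Y. Wu and J. Xu. The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.

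[15] R. Kannan, S. Vempala and A. Vetta. On clusterings: Good, bad and spectral. *J. ACM*, 2004.

[16] G. Lawler and A. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes. *Trans. Amer. Math. Soc.*, 1988.

[17] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.

[18] L. Lufkin, Y. Wu and J. Xu. Sharp information-theoretic thresholds for shuffled linear regression. arXiv:2402.09693.

[19] V. Paslev and W. Huleihel. Testing dependency of unlabeled databases. *IEEE Trans. Inf. Theory*, 2024.

[20] A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.*, 1989.

[21] M. Slawski and B. Sen. Permuted and unlinked monotone regression in $\mathbb R^d$: An approach based on mixture modeling and optimal transport. *JMLR*, 2024.

[22] C.-H. Zhang. Generalized maximum likelihood estimation of normal mixture densities. *Statist. Sinica*, 2009.

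[23] H. Zhang and P. Li. Sparse recovery with shuffled labels: Statistical limits and practical estimators. arXiv:2303.11233.

## Appendix A. Proof of Theorem 3 and Corollary 2

We begin with Theorem 3 because the other results use it. Integrals are with respect to $\nu$, over the set $\{0<\bar v<\infty\}$. For almost every $x$ we have $|u_x|\le v_x$ and $\int v_x=2$. For $0\le k\le n$, define
$$U_k=\sum_{i\le k}u_{X_i},\qquad V_k=4n\bar v+\sum_{i\le k}v_{X_i},\qquad \Phi_k=\int\frac{U_k^2}{V_k}.$$

### A.1 Preliminary Lemma

For $m=n$, the averaging step in the next lemma is familiar from compound estimation [22].

**Lemma 1.** *Under $\mathrm{BSD}_{n,m}(P)$, we have $E\big[\sqrt{\Lambda_Q/\Lambda_P}\mid\mathbf X\big]\le e^{-\alpha\Phi_n/4}$.*

*Proof.* Almost surely $\Lambda_P>0$. Let $a_i=\int_{\hat p>0}\sqrt{\hat q/\hat p}\;p(\cdot\mid X_i)$. The conditional expectation is the average of $\prod_{i\in S}a_i$ over the $m$-element subsets $S\subseteq[n]$. By Maclaurin's inequality it is at most
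$$\Big(\frac1n\sum_ia_i\Big)^m=\Big(\int\sqrt{\hat p\hat q}\Big)^m\le\exp\Big(-\frac m2\int\big(\sqrt{\hat p}-\sqrt{\hat q}\big)^2\Big).$$
Finally,
$$\big(\sqrt{\hat p}-\sqrt{\hat q}\big)^2\ge\frac{(\hat p-\hat q)^2}{2(\hat p+\hat q)}\ge\frac{U_n^2}{2nV_n}.\qquad\square$$

### A.2 Main Lemma

**Lemma 2.** *For $0<t\le10^{-3}$, we have $Ee^{-t\Phi_n}\le e^{-t(\Delta_1+\Delta_2)/200}$.*

*Proof.* Let $M_k=Ee^{-t\Phi_k}$ and $z_k=-t^{-1}\log M_k\ge0$. We bound $\Delta_2$ and then $\Delta_1$ in terms of $z_n$. We use throughout that $e^s\le1+s+s^2$ for $|s|\le1$.

For a function $w:\mathcal Y\to[-1,1]$, put $\ell_w(x)=\int(2wu_x-w^2v_x)$. Then $|\ell_w(x)|\le3\int|w|v_x$, so by Cauchy–Schwarz
$$|\ell_w(x)|\le6,\qquad E\,\ell_w(X)^2\le18\int w^2\bar v.\tag{2}$$

**Step 1: the marginal term.** Take $w=\bar u/(5\bar v)$. Then $n\int w^2\bar v=\Delta_2/25$ and $nE\ell_w(X)=9\Delta_2/25$. Since $U^2/V\ge2wU-w^2V$,
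$$\Phi_n\ge\sum_{i\le n}\ell_w(X_i)-\frac{4\Delta_2}{25}.$$
Independence and (2) give $M_n\le\exp(-t\Delta_2/5+t^2\Delta_2)$. Hence
$$\Delta_2\le6z_n.\tag{3}$$

**Step 2: adding one covariate.** Fix $k<n$ and $X_1,\dots,X_k$. Now let $w=U_k/V_k\in[-1,1]$. Since $V_k\ge4n\bar v$,
$$\int w^2\bar v\le\frac{\Phi_k}{4n}.\tag{4}$$
Write $u=u_{X_{k+1}}$ and $v=v_{X_{k+1}}$, and let $E'$ average over $X_{k+1}$ only. Expanding $U_k+u=w(V_k+v)+(u-wv)$ gives
$$\xi:=\Phi_{k+1}-\Phi_k=\ell+R,\qquad \ell=\ell_w(X_{k+1}),\qquad R=\int\frac{(u-wv)^2}{V_k+v}.$$
We have $0\le R\le\int(u-wv)^2/v=\int u^2/v-\ell\le2-\ell$, with the convention $0/0=0$. Therefore
$$-6\le\xi\le2,\qquad R\le8.\tag{5}$$

The inequality $(u-wv)^2\le2u^2+2w^2v^2$ gives $E'R\le2\Delta_1/n+2\int w^2\bar v$. Since $\xi^2\le2\ell^2+16R$, the bounds (2) and (4) give
$$E'\xi^2\le\frac{17\Phi_k+32\Delta_1}n.\tag{6}$$
For the mean, use $(u-wv)^2\ge u^2/2-w^2v^2$ and $2w\bar u\ge-\bar u^2/\bar v-w^2\bar v$. Together with (4), these give
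$$E'\xi\ge\frac12E'\int\frac{u^2}{V_k+v}-\frac{\Delta_2}n-\frac{3\Phi_k}{4n}.\tag{7}$$

**Step 3: averaging under the tilted law.** Let $\tilde E$ be expectation over $X_1,\dots,X_k$ with density $e^{-t\Phi_k}/M_k$. Jensen's inequality applied to $\tilde Ee^{t\Phi_k}=1/M_k$ gives $\tilde E\Phi_k\le z_k$.

The function $\Phi_k$ is symmetric in its arguments. So by (5), for each $i\le k$, it equals a variable independent of $X_i$ plus an amount in $[-6,2]$. The tilted marginal of $X_i$ therefore has density at most $e^{8t}\le2$ with respect to $P_X$. It follows that $\tilde EV_k\le6n\bar v$ pointwise, and by Jensen's inequality
$$\tilde EE'\int\frac{u^2}{V_k+v}\ge E'\int\frac{u^2}{6n\bar v+v}\ge\frac{\Delta_1}{6n}.$$
Combining this with (6) and (7),
$$\frac{M_{k+1}}{M_k}=\tilde EE'e^{-t\xi}\le1-\frac tn\Big[\frac{\Delta_1}{12}-\Delta_2-\frac34z_k-t(17z_k+32\Delta_1)\Big].$$
Take logarithms and use $t\le10^{-3}$ to get
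$$z_{k+1}\ge\Big(1-\frac1n\Big)z_k+\frac1n\Big(\frac{\Delta_1}{24}-\Delta_2\Big).$$
If $\Delta_1/24\ge\Delta_2$, iterating from $z_0=0$ gives $z_n\ge\frac12(\Delta_1/24-\Delta_2)$. Otherwise the same bound holds because $z_n\ge0$. With (3), we get $\Delta_1\le192z_n$, and so $\Delta_1+\Delta_2\le200z_n$. $\square$

### A.3 Proofs of Theorem and Corollary

*Proof of Theorem 3.* Let $t=\alpha/1000$. By Lemmas 1 and 2,
$$E\sqrt{\Lambda_Q/\Lambda_P}\le Ee^{-t\Phi_n}\le e^{-\Delta(P,Q)/200000}.\qquad\square$$

*Proof of Corollary 2.* For (a), take $Q=P_\times$ and $\nu=P_Y$, so that $p=L$ and $q=1$. Then $\Delta_2=0$ and
$$\Delta_1=E_\times\frac{(L-1)^2}{2+(L+1)/n}\ge\frac{\chi_n^2}3.$$
Since $\Delta$ is symmetric, Theorem 3 applies in both directions. Writing $\mathbb E_0,\mathbb E_1$ for expectations under $\mathbb P_0,\mathbb P_1$, we get
$$\mathbb E_1\Lambda_P^{-1/2}\le e^{-cD},\qquad \mathbb E_0\Lambda_P^{1/2}\le e^{-cD}.\tag{8}$$
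Markov's inequality proves (a).

For (b), Theorem 3 and Markov's inequality show that $\Lambda_Q\ge\Lambda_P$ has probability at most $e^{-c\Delta(P,Q)}$. Take a union bound over those $Q$ with $c\Delta(P,Q)>\log(|\mathcal Q|/\delta)$. $\square$

## Appendix B. Proof of Theorem 1

### B.1 Preliminary Lemmas

Write $(n)_\ell=n(n-1)\cdots(n-\ell+1)$. Identity (9) below is an equivalent form of the second moment formula of [1, 14]. We include its short proof.

**Lemma 3.** *Suppose that $\chi^2(P)<\infty$ and $m/n\le a\le1$. Then*
$$2\mathcal E\le\log\mathbb E_0\mathbf L^2\le\min\Big\{\frac{a\chi^2(P)}{1-a\lambda_1^2},\ 1+a\chi^2(P)\big(1+\log(m+1)\big)\Big\}.$$

*Proof.* By Jensen's inequality, $\mathsf A_{n,m}(P)=\mathbb E_1\mathbf L^{-1/2}\ge(\mathbb E_0\mathbf L^2)^{-1/2}$. This is the first inequality.

For an injection $\iota$ from a set $S\subseteq[m]$ into $[n]$, let $K_\iota=\prod_{j\in S}(L(X_{\iota(j)},Y_j)-1)$. Expanding the products that define $\mathbf L$ gives
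$$\mathbf L=\sum_{S,\iota}\frac{K_\iota}{(n)_{|S|}}.$$
The kernel $L-1$ has mean zero in each argument. Hence $\mathbb E_0K_\iota K_{\iota'}=0$ unless $\iota$ and $\iota'$ have the same domain and range. In that case, the singular value decomposition shows that the expectation is the product, over the cycles $O$ of $\iota^{-1}\iota'$, of $\sum_{k\ge1}\lambda_k^{2|O|}$.

Define $h_\ell\ge0$ by $\sum_\ell h_\ell z^\ell=\prod_{k\ge1}(1-z\lambda_k^2)^{-1}$. When $|S|=\ell$, the cycle index formula shows that the sum over $\iota'$ equals $\ell!\,h_\ell$. There are $\binom m\ell(n)_\ell$ such pairs $(S,\iota)$, so
$$\mathbb E_0\mathbf L^2=\sum_{\ell=0}^m\frac{(m)_\ell}{(n)_\ell}h_\ell\le\sum_{\ell=0}^ma^\ell h_\ell.\tag{9}$$

The first bound in the minimum follows from $-\log(1-x)\le x/(1-x)$. For the second, let $z=m/(m+1)$. Since $z^{-\ell}\le e$ for $\ell\le m$, the sum in (9) is at most $e\prod_{k\ge1}(1-za\lambda_k^2)^{-1}$. Now use $-\log(1-x)\le x(1+\log(m+1))$ for $0\le x\le z$. $\square$

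**Lemma 4.** *Suppose that $P=(1-\varepsilon)\tilde P+\varepsilon P''$ for distributions $\tilde P,P''$ and some $\varepsilon\le1/4$. Then*
$$\mathcal E\le7m\varepsilon+\max_{(n+m)/2\le n'\le n}\big(-\log\mathsf A_{n',m}(\tilde P)\big).$$

*Proof.* Call a draw *good* if it comes from the component $\tilde P$. Let $b(n')$ be the $\mathrm{Bin}(n,1-\varepsilon)$ mass function, and let $s(n')=(n')_m/(n)_m$. Let $\mathbb Q_1^{n'}$ and $\mathbb Q_0^{n'}$ be obtained from $\mathrm{BSD}_{n',m}(\tilde P)$ and $\mathrm{BSD}_{n',m}(\tilde P_\times)$ by inserting $n-n'$ independent draws from $P''_X$ at uniformly random positions among the covariates.

Under $\mathbb P_1$, given that $n'$ pairs are good, $\pi$ selects only good pairs with probability $s(n')$. Under $\mathbb P_0$, all responses are good with probability $(1-\varepsilon)^m$. Hence, as measures,
$$\mathbb P_1\ge\sum_{n'\ge m}b(n')s(n')\,\mathbb Q_1^{n'},\qquad \mathbb P_0\ge(1-\varepsilon)^m\sum_{n'\ge m}b(n')\,\mathbb Q_0^{n'}.$$
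Affinity is monotone and superadditive, and it does not decrease under a common Markov kernel. Using also $\sqrt s\ge s$, we obtain
$$\mathsf A_{n,m}(P)\ge(1-\varepsilon)^{m/2}\sum_{n'\ge m}b(n')s(n')\,\mathsf A_{n',m}(\tilde P).$$
Now $b(n')s(n')=(1-\varepsilon)^m\Pr\{\mathrm{Bin}(n-m,\varepsilon)=n-n'\}$. By Markov's inequality, this binomial variable is at most $(n-m)/2$ with probability at least $1-2\varepsilon$. The claim follows because $(1-\varepsilon)^{3m/2}(1-2\varepsilon)\ge e^{-7m\varepsilon}$. $\square$

### B.2 Main Lemma

The proof repeatedly removes sparse cuts, a standard device in graph clustering [15].

**Lemma 5 (Pruning).** *Let $\mathcal X$ and $\mathcal Y$ be finite, and let $\eta=6D/m+1/n$.*

*(i) If $D\le m/48$, there is a decomposition $P=(1-\varepsilon)\tilde P+\varepsilon P''$ with $\varepsilon\le12D/m$ and $\chi^2(\tilde P)\le48\chi_n^2$.*

*(ii) If $\eta\le\phi/32$, there is such a decomposition with*
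$$\varepsilon\le\frac{8\eta}\phi,\qquad \chi^2(\tilde P)\le\frac{108\chi_n^2}{\phi^2},\qquad 1-\lambda_1(\tilde P)\ge\frac{\phi^2}{72}.$$

*Proof.* Discard points of zero marginal probability.

**Deleting heavy edges.** Let $P^\circ=P\cdot1\{L\le2n\}$ and $\varepsilon_0=P(L>2n)$. Put $F(L)=(L-1)^2/(1+L/n)$. If $L\le2n$, then $(L-1)^2\le3F(L)$. If $L>2n$, then $F(L)\ge nL/6\ge1/3$. Therefore
$$\varepsilon_0\le\frac{6\chi_n^2}n=\frac{6D}m,\qquad \sum_{x,y}\frac{(P^\circ(x,y)-P_\times(x,y))^2}{P_\times(x,y)}\le3\chi_n^2.\tag{10}$$

**Deleting vertices.** Let $\mathcal V=\mathcal X\sqcup\mathcal Y$. For $S=A\sqcup B$, let $\mathrm{vol}(S)=P_X(A)+P_Y(B)$, so that $\mathrm{vol}(\mathcal V)=2$. For disjoint $S,T\subseteq\mathcal V$, let $e(S,T)$ be the $P^\circ$-mass of the pairs with one endpoint in each.

Start with $G=\mathcal V$ and $H=\varnothing$. As long as some nonempty admissible $S\subseteq G$ satisfies
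$$e(S,G\setminus S)<\theta\,\mathrm{vol}(S),$$
move $S$ from $G$ to $H$. For (i), we take $\theta=1/4$, and the admissible sets are the singletons. For (ii), we take $\theta=\phi/6$, and the admissible sets are those of volume at most one.

When the process stops, let $P'$ be the restriction of $P^\circ$ to pairs with both endpoints in $G$. Let $1-\varepsilon$ be its total mass, and let $\tilde P=P'/(1-\varepsilon)$. Since $P'\le P$, this gives a decomposition of the required form.

**The lost mass in (i).** Charge each edge that touches $H$ to the first of its endpoints to be removed. The $P^\circ$-mass of these edges is then at most $\mathrm{vol}(H)/4$. Also, $\mathrm{vol}(H)$ is at most twice their $P$-mass. So $\mathrm{vol}(H)\le\mathrm{vol}(H)/2+2\varepsilon_0$, which gives $\mathrm{vol}(H)\le4\varepsilon_0$ and $\varepsilon\le2\varepsilon_0$.

**The lost mass in (ii).** Every step preserves the inequality $e(H,G)\le\theta\,\mathrm{vol}(H)$. We show by induction that $\mathrm{vol}(H)\le6\eta/\phi$, a quantity that is less than $1/2$.

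If this holds before a step, then $\mathrm{vol}(H)\le3/2$ after it. The smaller of $\mathrm{vol}(H)$ and $\mathrm{vol}(G)$ therefore lies between $\mathrm{vol}(H)/3$ and $1$. Applying the definition of $\phi$ to the corresponding set gives
$$\frac\phi3\,\mathrm{vol}(H)\le e(H,G)+\varepsilon_0+\frac1n\le\frac\phi6\,\mathrm{vol}(H)+\eta .$$
This completes the induction. Since $\phi\le2$, we get $\varepsilon\le\varepsilon_0+\mathrm{vol}(H)\le8\eta/\phi$.

**The $\chi^2$-information.** Singletons are admissible in both cases, so $P'_X\ge\theta P_X$ and $P'_Y\ge\theta P_Y$ on $G$. The matrix with entries $P'(x,y)/\sqrt{P'_X(x)P'_Y(y)}$ has singular values $1,\lambda_1(\tilde P),\lambda_2(\tilde P),\dots$. By the Eckart–Young theorem, $\chi^2(\tilde P)$ is at most its squared Frobenius distance from any rank-one matrix. Choose the matrix with entries $P_X(x)P_Y(y)/\sqrt{P'_X(x)P'_Y(y)}$. Then by (10),
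$$\chi^2(\tilde P)\le\sum_{x,y\in G}\frac{(P^\circ(x,y)-P_\times(x,y))^2}{P'_X(x)P'_Y(y)}\le\frac{3\chi_n^2}{\theta^2}.$$

**The spectral gap in (ii).** In any partition of $G$ into two nonempty sets, one of them has volume at most one. Degrees under $P'$ are no larger than under $P$. Hence the weighted bipartite graph $P'$ has conductance at least $\theta$. The singular values above are eigenvalues of the random walk on this graph. Cheeger's inequality [20] says that the second largest eigenvalue is at most $1-\theta^2/2$. Thus $1-\lambda_1(\tilde P)\ge\phi^2/72$. (If one side of $G$ is a single point, then $\lambda_1(\tilde P)=0$.) $\square$

### B.3 Proof of Theorem

*Proof of Theorem 1.* By Cauchy–Schwarz and (8),
$$\mathsf A_{n,m}(P)^2\le\mathbb E_1\Lambda_P^{-1/2}\cdot\mathbb E_0\Lambda_P^{1/2}\le e^{-2cD}.$$
This proves (a).

For (b) and (c), we first reduce to finite spaces. The affinity is the infimum of $\sum_T\sqrt{\mathbb P_0(T)\mathbb P_1(T)}$ over finite measurable partitions of the sample space. The cells $T$ can be approximated in $(\mathbb P_0+\mathbb P_1)$-measure by finite unions of rectangles. So $\mathcal E$ is the supremum of the exponents obtained by quantizing $\mathcal X$ and $\mathcal Y$ with finite partitions. Quantization does not increase $D$, because $F$ is convex. It does not decrease $\phi$, because it restricts the choice of $A$ and $B$. It therefore preserves the hypotheses, and it suffices to treat finite spaces.

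Let $a=2\alpha/(1+\alpha)$. Then $m/n'\le a$ for all $n'\ge(n+m)/2$. Also $a\le\min\{1,2\alpha\}$ and $1-a\ge(1-\alpha)/2$.

The hypotheses of (b) and (c) each imply $D\le m/48$, provided $c$ is small. Lemma 5(i) then gives $\varepsilon\le1/4$, $7m\varepsilon\le84D$ and $a\chi^2(\tilde P)\le96D$. By Lemmas 3 and 4,
$$\mathcal E\le84D+\min\Big\{\frac{48D}{1-a\lambda_1(\tilde P)^2},\ \frac12+48D\big(1+\log(m+1)\big)\Big\}.\tag{11}$$
If $D\le1/192$, then $a\lambda_1(\tilde P)^2\le96D\le1/2$, and (11) gives (b).

Since $\kappa\ge1$, it remains to prove (c) for $D>1/192$. In this range, (11) gives both $\mathcal E\le CD/(1-\alpha)$ and $\mathcal E\le CD\log(em)$. Suppose finally that $\kappa=(2/\phi)^4$. We have $\eta\le198D/m$, so $\kappa D\le cm$ implies $\eta\le\phi/32$ for small $c$. Lemmas 3, 4 and 5(ii) now give
$$\mathcal E\le\frac{56m\eta}\phi+\frac12\cdot\frac{216D}{\phi^2}\cdot\frac{72}{\phi^2}\le C\kappa D.\qquad\square$$

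## Appendix C. Proof of Theorem 2

Let $\gamma=1-\alpha+\phi$.

**Lemma 6.** *There is a test based on two counts whose error probabilities sum to at most $C\gamma^{1/3}$.*

*Proof.* We may assume $\gamma\le1/8$. For sets $A$ and $B$, write $a=P_X(A)$, $b=P_Y(B)$, $s=a+b$ and $\zeta=P(1_A(X)\ne1_B(Y))$. Choose $A$ and $B$ so that $0<s\le1$ and $\zeta+1/n\le2\phi s$. Then $ns\ge1/(2\gamma)$ and $|a-b|\le\zeta\le s/4$. In particular $a\in[3s/8,5s/8]$, so $a(1-a)\ge s/8$.

Let
$$T=\sum_i1_A(X_i)-\sum_j1_B(Y_j)-(na-mb).$$
Declare dependence when $|T|\le t$, where $t=\gamma^{1/3}\sqrt{ns}$.

Under $\mathbb P_1$, the statistic $T$ is centered and has variance at most $m\zeta+(n-m)a\le2\gamma ns$. By Chebyshev's inequality, the error probability is at most $2\gamma^{1/3}$.

Under $\mathbb P_0$, the first count is $\mathrm{Bin}(n,a)$ and is independent of the second. Each of its values has probability at most $C/\sqrt{ns}$. The error probability is therefore at most $C(2t+1)/\sqrt{ns}\le C'\gamma^{1/3}$. $\square$

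*Proof of Theorem 2.* Part (a) follows from (1) and Theorem 1(a, b).

For (b), Corollary 2 and Lemma 6 give $\mathrm{err}\le\min\{2e^{-cD},C\gamma^{1/3}\}$. This tends to zero if $D+1/\gamma\to\infty$.

Otherwise, $D$ and $1/\gamma$ are both bounded along a subsequence. Since $\max\{1-\alpha,\phi\}\ge\gamma/2$, the factor $\kappa$ is bounded along it too. As $m\to\infty$, Theorem 1(c) eventually applies, so $\mathcal E$ is bounded along the subsequence. By (1), $\mathrm{err}$ does not tend to zero. $\square$

## Appendix D. Proofs of Proposition 1 and Corollaries 1, 3, 4

*Proof of Proposition 1.* Here $L=K$ when $x$ and $y$ are within distance $1/(2K)$, and $L=0$ otherwise. So the GLR statistic equals $K^n$ almost surely under $\mathbb P_1$.

Under $\mathbb P_0$, identify the circle with $[0,1)$ and apply the Dvoretzky–Kiefer–Wolfowitz inequality to both samples. With probability at least $1-4e^{-n/(8K^2)}$, for every $i$ both $i$th order statistics lie within $1/(4K)$ of $i/n$. The sorted pairing then attains $K^n$.

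Finally, $D\ge\frac{(K-1)^2}{K(1+K/n)}\to\infty$, so Corollary 2 gives strong detection. $\square$

*Proof of Corollary 1.* Under $P$, $\log L$ is a sum of $d$ independent copies of $-\frac12\log(1-\rho^2)+\frac\rho2(Z_1^2-Z_2^2)$, where $Z_1,Z_2$ are independent standard normals. Thus, for each fixed real $s$ and large $n$,
$$E_PL^s=(1-\rho^2)^{-sd/2}(1-s^2\rho^2)^{-d/2}=n^{\tau(s+s^2)/2+o(1)}.$$
By the Gärtner–Ellis theorem, $\log L/\log n$ satisfies a large deviation principle under $P$, with speed $\log n$ and rate function $(z-\tau/2)^2/(2\tau)$. Apply Varadhan's lemma [8] to $\min\{z,1\}$, which is continuous and bounded above. This gives $J:=E_P\min\{L,n\}=n^{\psi(\tau)+o(1)}$, where
$$\psi(\tau)=\sup_z\Big[\min\{z,1\}-\frac{(z-\tau/2)^2}{2\tau}\Big]=\begin{cases}\tau,&\tau\le2/3,\\[2pt] 1-\dfrac{(2-\tau)^2}{8\tau},&2/3\le\tau\le2,\\[6pt] 1,&\tau\ge2.\end{cases}$$
From $L^2/2-1\le(L-1)^2\le L^2+1$ we get $J/4-1\le\chi_n^2\le J+1$. Since $\psi(\tau)>0$, it follows that $D=n^{\psi(\tau)-\beta+o(1)}$. The function $\psi$ is strictly increasing on $(0,2]$, and $\psi(\tau^*(\beta))=\beta$. Theorem 1(a, b) and (1) finish the proof. $\square$

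*Proof of Corollary 3.* Let $Q$ correspond to $g\in\mathcal F$, and let $\nu$ be Lebesgue measure. Then $\bar v\le2M$, $v_x\le2(2\pi\sigma^2)^{-r/2}$, and
$$\int u_x^2=2(4\pi\sigma^2)^{-r/2}\Big(1-e^{-\|f(x)-g(x)\|^2/4\sigma^2}\Big).$$
Therefore
$$\Delta_1\ge\frac{E\big[1-e^{-\|f(X)-g(X)\|^2/4\sigma^2}\big]}{M(4\pi\sigma^2)^{r/2}+2^{r/2}/n}.$$
Now apply Corollary 2(b). $\square$

*Proof of Corollary 4.* (a) Each $W^\top X$ is isotropic and log-concave in $\mathbb R^r$. Such a density is bounded by a constant depending only on $r$, and by $1$ when $r=1$ [17].

For $W'\ne W$, the separation gives $\|(W-W')^\top X\|\ge\sigma|\langle e,X\rangle|$ for some unit vector $e$. Moreover, $|\langle e,X\rangle|\ge1/4$ with probability at least $1/2$. So every incorrect $W'$ has loss at least $\frac12(1-e^{-1/64})$ in the sense of Corollary 3. For large $C_r$, this exceeds the bound in that corollary.

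(b) We use a second moment argument; see [11] for the related detection problem with unknown coefficients. Let $R=\sqrt{2\log(16rn)}$. Let $\tilde P_W$ be the law of $(X,Y)$ conditioned on $\|W^\top X\|_\infty\le R$. This event has probability at least $1-1/(8n)$, so the conditioning changes the law of the broken sample by at most $1/8$ in total variation.

The $Y$-marginal $\mu$ of $\tilde P_W$ does not depend on $W$. If $g_\sigma$ is the density of $\sigma Z$, then
$$1+\chi^2(\tilde P_W)=\int\frac{E_{\tilde P_W}\,g_\sigma(y-W^\top X)^2}{E_{\tilde P_W}\,g_\sigma(y-W^\top X)}\,dy\le\int\sup_{\|z\|_\infty\le R}g_\sigma(y-z)\,dy\le\Big(1+\frac R\sigma\Big)^r.$$
By Lemma 3, the broken-sample likelihood ratio for $\tilde P_W$ has second moment at most
$$\Gamma=\exp\big(1+(1+R/\sigma)^r(1+\log(n+1))\big).$$
The null law for $\tilde P_W$ is at most $\frac87\mathbb Q$, where $\mathbb Q=P_X^{\otimes n}\otimes\mu^{\otimes n}$ does not depend on $W$. By two applications of Cauchy–Schwarz, the average success probability of any estimator $\hat W$ is at most
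$$\frac18+\frac1{|\mathcal W|}\sum_{W\in\mathcal W}\sqrt{\tfrac87\,\Gamma\,\mathbb Q(\hat W=W)}\le\frac18+\sqrt{\frac{8\Gamma}{7|\mathcal W|}}.$$
For large $C_r$, the hypothesis gives $|\mathcal W|\ge9\Gamma$, and the right side is then less than $1/2$. $\square$
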